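# Distribution-Free Noise-Informed Conformal Prediction for Trajectory World Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A trajectory world model is usually calibrated on estimated states, although its prediction sets should cover the true ones. Noise-Informed Conformal Prediction (NICP) guarantees this coverage when the true error and an artificially augmented error are both centered Gaussian. We remove both conditions. We require a state estimator that is unbiased and conservative on average, and a second-moment bound on the covariances it reports. Some restriction on these reports is necessary. The noise may be heavy-tailed and may depend arbitrarily on the model's error. For every continuous score, we prove finite-sample marginal and calibration-conditional coverage of the true state. For each law of the observed data, we identify the smallest radius that can be certified. Our method attains it up to a loss of order $\sqrt{\alpha d/N}$ in the miscoverage level $\alpha$, with $N$ trajectories in dimension $d$. A matching lower bound shows that this order is optimal. A randomized variant asymptotically attains the smallest expected set size among valid radius rules.

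## 1 Introduction

Trajectory world models predict a robot's next state from its current state and action. A planner that uses such a model needs a set that contains the true next state with prescribed probability. Conformal prediction (CP) builds such sets from held-out errors. On a robot, however, these errors are measured against a state estimator. Estimation noise in the input can cancel estimation noise in the label, so the model can look more accurate than it is.

Anonymous (2027) proposed NICP to correct this effect. NICP adds random noise, scaled by the estimator's covariance, to each calibration error. Its main result, Theorem 2 of that paper, proves coverage when the true and augmented errors are both centered Gaussian. A corollary allows a common centered elliptical family. Neither condition can be checked without ground truth. Moreover, we show that NICP's coverage can be arbitrarily close to zero even with an exactly consistent estimator and an exactly Gaussian augmented error.

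We therefore propose distribution-free NICP (DF-NICP). It computes the worst way to distribute the estimator's covariance over the calibration errors, and calibrates against that allocation. The difficulty is that the allocation is constrained by a matrix and chosen on the calibration data, while the actual noise has only two moments.

The contributions are as follows.

**i)** We prove finite-sample coverage of the true state with no assumption on the shape of any error distribution. We also dispense with NICP's covariance mapping, its uncorrelatedness condition, and its restriction to norms (Theorem 2). The hypotheses of the NICP theorem imply ours for a suitable choice of the covariance input (Proposition 1).

**ii)** We determine the optimal radius and the optimal expected size for every observed law. Keeping all of NICP's hypotheses except Gaussianity improves neither (Theorems 3 and 5).

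**iii)** We prove that the calibration loss $\sqrt{\alpha d/N}$ is minimax optimal, with no logarithmic gap (Theorem 4).

## 2 Related Work

**Conformal Prediction under Noisy Data.** Einbinder et al. (2024) prove clean-label coverage when the noisy score stochastically dominates the clean score. NICP verifies this condition through Anderson's (1955) inequality. Cohen et al. (2025) deconvolve a specified noise kernel, Gendler et al. (2022) treat bounded perturbations, and Zheng et al. (2026) cover latent variables through a specified class of response laws. Here the noise is unbounded, and neither its law nor its dependence on the error is known.

**Distributionally Robust Calibration.** Calibration by a worst-case quantile is due to Cauchois et al. (2024) for $f$-divergence balls. Aolaritei et al. (2025) develop it for Lévy–Prokhorov balls, and Long et al. (2026) relate CP to $\infty$-Wasserstein balls. Meza (2026) connects robust optimization to partial identification under measurement error. Matrix second-moment budgets on a displacement appear in the risk evaluation of Zhu et al. (2026). Thus the worst-case formulation itself is not new. Our contribution is its calibration theory under an estimated matrix budget, including the optimal dependence on dimension. To our knowledge, this has not been established before.

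**Proof Techniques.** Down-weighting points to control an empirical covariance is standard in robust statistics (Diakonikolas et al., 2020). The version needed here combines matrix barriers (Batson et al., 2012; Srivastava & Vershynin, 2013) with leave-one-out stability (Bousquet & Elisseeff, 2002). The lower bounds use the rare-event idea of Bahadur & Savage (1956) and the bitwise coding idea of Nemirovski (2000); see also Koltchinskii & Zhilova (2021). Our semidefinite program follows Vandenberghe et al. (2007). Randomized thresholds follow Ramdas & Manole (2023) and are also used by Zheng et al. (2026).

## 3 Preliminaries

**Trajectory world model.** Fix a trained predictor $f_M$ with values in $\mathbb R^d$ and a time step $t$. On trajectory $i$, the true input and next state are $x_i$ and $y_i$. We observe $x_i^{\rm obs}=x_i+\epsilon_i^x$ and $y_i^{\rm obs}=y_i+\epsilon_i^y$. Write
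$$o_i:=f_M(x_i^{\rm obs})-y_i^{\rm obs},\qquad v_i:=\epsilon_i^y,\qquad e_i^{\rm true}:=f_M(x_i^{\rm obs})-y_i=o_i+v_i .$$
Trajectories $1,\dots,N$ are used for calibration. A continuous score $s:\mathbb R^d\to[0,\infty)$ and a radius $q\in[0,\infty]$ define
$$\mathcal C_q=\{y:s(f_M(x_{N+1}^{\rm obs})-y)\le q\}.$$
A *rule* is a possibly randomized map from the observed calibration data to a radius. Its *conditional coverage* is the probability that $y_{N+1}\in\mathcal C_q$, given the calibration data and the radius.

**Noise-informed conformal prediction.** NICP maps the reported input covariance $\Sigma_i^{x,\rm obs}$ to a matrix $\Sigma_i^\xi$. It draws centered noise $\xi_i$ with this covariance and applies split CP to $e_i^{\rm aug}=o_i+\xi_i$. Anonymous (2027) proves marginal coverage $1-\alpha$ for every norm $s$ under the following hypotheses, with all moments involved finite.

- **(H1)** The trajectories are i.i.d., both noises are centered, and $\mathbb E\Sigma_i^{x,\rm obs}\succeq\operatorname{Cov}(\epsilon_i^x)$.
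- **(H2)** $\mathbb E\Sigma_i^\xi\succeq\operatorname{Cov}(f_M(x_i^{\rm obs})-f_M(x_i))$.
- **(H3)** $f_M(x_i)-y_i$ and $\epsilon_i^y$ are uncorrelated.
- **(G)** Both $e_i^{\rm true}$ and $e_i^{\rm aug}$ are centered Gaussian.

Theorem 1 of that paper states that (H1)–(H3) imply $\operatorname{Cov}(e_i^{\rm true})\preceq\operatorname{Cov}(e_i^{\rm aug})$.

## 4 Methodology

### 4.1 Problem Statement

Let $\Sigma_i\succeq0$ be an observable matrix attached to trajectory $i$. The default choice is the covariance reported at step $t+1$, which is available on calibration trajectories.

**Assumption 1.** *The triples $(o_i,v_i,\Sigma_i)$, $i\le N+1$, are i.i.d., $V:=\mathbb E\Sigma_i$ is finite, $\mathbb Ev_i=0$, and $\operatorname{Cov}(v_i)\preceq V$.*

For the default choice, this follows from (H1) at step $t+1$. The law $P$ of $o_i$ is arbitrary.

**Assumption 2.** *For a known $\kappa$, $\ \mathbb E[\Sigma_iV^+\Sigma_i]\preceq\kappa V$, where $V^+$ is the pseudoinverse.*

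This concerns only the observed matrices. It holds if $\Sigma_i\preceq\kappa V$. For $d=1$, it bounds the squared coefficient of variation of $\Sigma_i$ by $\kappa-1$. If $\Sigma_i$ is known to be deterministic, as for a linear Kalman filter with fixed system matrices, all our bounds hold with $\kappa$ replaced by $0$.

**Proposition 1.**

*i) Hypotheses (H1)–(H3) and (G) imply Assumptions 1 and 2 with $\Sigma_i=4e_i^{\rm aug}(e_i^{\rm aug})^\top$ and $\kappa=d+2$.*

*ii) Let $s=\|\cdot\|_\infty$ and $(N+1)\alpha\ge1$. There is a law satisfying (H1)–(H3) and Assumptions 1 and 2, with standard Gaussian $e_i^{\rm aug}$, under which NICP has coverage at most $2Nd\,e^{-d/2}$.*

*iii) Let $s$ be a norm and $f_M$ the identity. Suppose a rule has marginal coverage $1-\alpha$ whenever (H1)–(H3) and Assumption 1 hold and $e_i^{\rm true}$ is centered Gaussian. When all observed states are $0$ and all reported covariances are $I$, the rule returns $\infty$ with probability at least $1-\alpha$.*

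Part i) shows that our assumptions include the setting of the NICP theorem. Part ii) shows that a different procedure is needed. Part iii) shows that Assumption 2 cannot simply be deleted. The proof is in Appendix A.

### 4.2 Worst-Case Augmentation

Define the worst-case miscoverage of a radius $q$ by
$$\pi(q;P,V):=\sup\big\{\mathbb P(s(o+v)>q):\ o\sim P,\ \mathbb Ev=0,\ \operatorname{Cov}(v)\preceq V\big\},\tag{1}$$
where the supremum is over joint laws of $(o,v)$. This is a supremum of nonincreasing right-continuous functions of $q$, so it has both properties. For $\beta>0$, set
$$q^*(\beta;P,V):=\min\{q\ge0:\pi(q;P,V)\le\beta\},$$
which is finite by tightness. For $\beta\le0$, set $q^*=\infty$. We omit $(P,V)$ when these are the population quantities.

Let $\widehat P=N^{-1}\sum_i\delta_{o_i}$ and $\widehat V=N^{-1}\sum_i\Sigma_i$. The next theorem controls the effect of replacing $P$ by $\widehat P$.

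**Theorem 1.** *For all $P,V,q$ and $y>0$, each of the inequalities*
$$\sqrt{N\pi(q)}-2\sqrt{d+1}-y\ \le\ \sqrt{N\pi(q;\widehat P,V)}\ \le\ \sqrt{N\pi(q)}+y$$
*holds with probability at least $1-e^{-y^2}$.*

The constants do not depend on the score or on the tails of $P$.

### 4.3 Distribution-Free Noise-Informed Conformal Prediction

Given $\alpha\in(0,1)$ and $\delta\in(0,1/e]$, DF-NICP has three steps.

**i)** Form $\widehat P$ and $\widehat V$.

**ii)** Compute
$$\Delta=2\sqrt{d+1}+\sqrt{2\kappa\log d}+(1+\sqrt{2\kappa})\sqrt{\log(2/\delta)},\qquad \alpha_N=\big(\sqrt\alpha-\Delta/\sqrt N\big)_+^2 .$$

**iii)** Return $\mathcal C_{\widehat q}$, where $\widehat q=q^*(\alpha_N;\widehat P,\widehat V)$.

**Theorem 2 (main theorem).** *Under Assumptions 1 and 2, for every continuous score and every $N$:*

*i) $\mathbb P(y_{N+1}\in\mathcal C_{\widehat q})\ge1-\alpha$.*

*ii) With probability at least $1-\delta$, $\ \widehat q\ge q^*(\alpha)$. On this event, the conditional coverage is at least $1-\alpha$.*

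*iii) With probability at least $1-\delta$,*
$$\widehat q\le q^*\big(\alpha-2\Delta'\sqrt{\alpha/N}\big),\qquad\text{where }\Delta'=2\Delta+\sqrt{\kappa d/\delta}.$$

For fixed $\kappa$ and $\delta$, the loss in part iii) is $O(\sqrt{\alpha d/N})$. Theorems 1 and 2 are proved in Appendix B. Appendix D gives the computation and an extension to several time steps with unknown temporal correlation.

## 5 Optimality

The theorems in this section are proved in Appendix C.

### 5.1 The Smallest Certifiable Radius

Call a law *admissible* if it satisfies Assumptions 1 and 2 together with (H1)–(H3). One might hope that (H2) and (H3) permit a smaller radius than (1) does. They do not.

For a probability law $G$ on $[0,\infty]$, define $\pi(G;P,V)$ by replacing $q$ in (1) with an independent $R\sim G$.

**Theorem 3.** *Fix $f_M$, a covariance mapping, and a law of the observed record $(x^{\rm obs},y^{\rm obs},\Sigma^{x,\rm obs},\Sigma)$. Suppose Assumption 2 holds, $o$ is square integrable, and $\Sigma^{x,\rm obs}$ and $\Sigma^\xi$ are integrable. Let $G$ be the law of a rule's output on $N$ such records.*

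*i) If the rule has marginal coverage $1-\alpha$ under every admissible law, then $\pi(G)\le\alpha$.*

*ii) If, under every admissible law, it has conditional coverage at least $1-\alpha$ with probability at least $1-\delta$, then $G([0,q^*(\alpha)))\le\delta$.*

Hence every rule with the conditional guarantee of Theorem 2 must return at least $q^*(\alpha)$ with probability $1-\delta$.

### 5.2 The Optimal Calibration Rate

**Theorem 4.** *There is a universal $c>0$ with the following property. For all $d,N\ge1$ and $\alpha\in(0,1/2]$, there are a norm $s$, a known $V=\sigma^2I$, and a finite family of finitely supported laws $P$ such that every rule $\widetilde q$ based on $o_1,\dots,o_N$ satisfies*
$$\mathbb P\Big(q^*(\alpha)\le\widetilde q\le q^*\big(\alpha-c\min\{\alpha,\sqrt{\alpha d/N}\}\big)\Big)\le\frac35$$
*for some $P$ in the family.*

With $\delta=1/10$, DF-NICP achieves this event with probability at least $4/5$ once $c$ is replaced by a large constant depending only on $\kappa$. For fixed $\kappa$ and small $\varepsilon$, placing the radius between $q^*(\alpha)$ and $q^*((1-\varepsilon)\alpha)$ therefore takes $\Theta(d/(\alpha\varepsilon^2))$ trajectories in the worst case.

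### 5.3 The Smallest Expected Size

If only marginal coverage is required, a random radius can be smaller on average. Let $\phi:[0,\infty]\to[0,\infty]$ be continuous, nondecreasing, and finite at finite radii. Examples are the radius itself and the volume of a norm ball. Put
$$S^*(\beta;P,V)=\min\Big\{\int\phi\,dG:\ \pi(G;P,V)\le\beta\Big\},$$
using $G=\delta_\infty$ when $\beta\le0$. By Theorem 3, every marginally valid rule has expected size at least $S^*(\alpha)$, at every sample size.

**Theorem 5.** *Suppose Assumptions 1 and 2 hold, and let*
$$\Gamma=4\sqrt{d+1}+2+\sqrt{2\kappa\log(ed)},\qquad\Gamma'=\Gamma+2\sqrt{\log(2/\delta)}+\sqrt{2\kappa d/\delta}.$$
*Let $\widehat G$ attain $S^*(\alpha-\Gamma/\sqrt N;\widehat P,\widehat V)$. A radius drawn from $\widehat G$ has marginal coverage at least $1-\alpha$. With probability at least $1-\delta$,*
$$\int\phi\,d\widehat G\le S^*(\alpha-\Gamma'/\sqrt N).$$

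The function $S^*$ is finite and convex on $(0,1)$, so this bound tends to $S^*(\alpha)$.

### 5.4 Examples

**Effect of dropping Gaussianity.** Take $d=1$, $s=|\cdot|$, complete cancellation $o=0$, $\Sigma^\xi=V=\sigma^2$, and $\alpha=0.1$. Then $\pi(q)=\min\{1,\sigma^2/q^2\}$. NICP's limiting radius is $1.645\sigma$, whose worst-case coverage is about $63\%$. The optimal fixed radius is about $3.16\sigma$. The randomized Chebyshev radius $\sigma\sqrt{U/\alpha}$, with $U$ uniform on $[0,1]$, is feasible and has mean about $2.11\sigma$ (Ramdas & Manole, 2023). In this example, Theorem 5 therefore restores $90\%$ coverage with a limiting mean width less than $29\%$ above NICP's.

**Effect of the matrix constraint.** Take the Euclidean norm, $V=I$, and $o=\pm\lambda\theta$ with equal probabilities, where $\theta$ is an unknown unit vector. Since $\|o+v\|\le\lambda+|\theta^\top v|+\|v\|^2/(2\lambda)$, we have $q^*(\alpha)\le\lambda+\alpha^{-1/2}+o(1)$ as $\lambda\to\infty$. The scalar transport budget $\mathbb E\|v\|^2\le d$ would instead require radius $\lambda+\sqrt{d/\alpha}$. Keeping the matrix saves a factor $\sqrt d$ in the inflation.

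## 6 Conclusion and Limitations

Finite-sample coverage of true states does not require Gaussian errors. The estimator's covariances suffice, and DF-NICP uses them at the optimal rate.

Its sets can be larger than NICP's, which Theorem 3 shows to be unavoidable without further assumptions. The constants are not optimized. For $d=1$, $\alpha=0.1$ and $\delta=1/e$, the radius is finite from $N=171$ with deterministic covariances. Optimality is among radii for a given score, and the rate lower bound is a worst case over norms. The guarantee still requires a conservative estimator. This paper reports no robot experiments.

## A Proof of Proposition 1

**i)** Let $K=\operatorname{Cov}(e^{\rm aug})$. The injected noise is conditionally centered, so $\operatorname{Cov}(o)\preceq K$. The covariance comparison quoted in Section 3 gives
$$\operatorname{Cov}(v)\preceq2\operatorname{Cov}(e^{\rm true})+2\operatorname{Cov}(o)\preceq4K=\mathbb E\Sigma .$$
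For a standard Gaussian $g\in\mathbb R^r$, we have $\mathbb E[\|g\|^2gg^\top]=(r+2)I$. Hence $\mathbb E[\Sigma V^+\Sigma]=(\operatorname{rank}K+2)V$.

For the other two parts, take $f_M$ to be the identity, $\epsilon^x=\epsilon^y=v$, $x=y=-v$, and $\Sigma^\xi=\Sigma^{x,\rm obs}=\Sigma$. All observed states are then zero, $f_M(x)-y=0$, and $e^{\rm true}=v$. Thus (H1)–(H3) hold whenever Assumption 1 does.

**ii)** Let $u_1,\dots,u_d$ be the standard basis. Take $v$ uniform on $\{\pm\sqrt d\,u_j\}$ and $\Sigma=I=\operatorname{Cov}(v)$. With Gaussian injection, $e^{\rm aug}=\xi\sim\mathcal N(0,I)$. Coverage requires $\max_{i\le N}\|\xi_i\|_\infty\ge\sqrt d$, which has probability at most $2Nd\,e^{-d/2}$.

**iii)** Take $v\sim\mathcal N(0,\lambda^2I)$. Independently, let $\Sigma=(1+\lambda^2/\gamma)I$ with probability $\gamma$, and $\Sigma=I$ otherwise. Assumption 1 holds. If $R$ is the rule's output on the stated data, validity gives
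$$\alpha\ge(1-\gamma)^N\,\mathbb P(s(v)>R).$$
Letting $\gamma\to0$ and then $\lambda\to\infty$ gives $\mathbb P(R<\infty)\le\alpha$. ∎

## B Proof of Theorem 1 and Theorem 2

### B.1 Auxiliary Lemmas

Put $D=d+1$ and $A(z)=\binom1z\binom1z^\top$ for $z\in\mathbb R^d$. The noise vectors allowed in (1) are exactly those of the form $v=V^{1/2}z$ with $\mathbb Ez=0$ and $\mathbb Ezz^\top\preceq I$. Such $z$ satisfy $\mathbb EA(z)\preceq I_D$.

Let $\mathcal M$ be the set of $N$-tuples of probability laws whose average has mean zero and second moment at most $I$. Then
$$N\pi(G;\widehat P,V)=\sup_{\nu\in\mathcal M}\sum_{i=1}^N\int G\big([0,s(o_i+V^{1/2}z))\big)\,\nu_i(dz).\tag{2}$$
The set $\mathcal M$ does not depend on the data. Each sum is lower semicontinuous in $(o_1,\dots,o_N,V,G)$, by the portmanteau theorem. Hence (2) is lower semicontinuous. By the Lindelöf property, it is also the supremum over a countable subfamily, so near-maximizers can be chosen measurably.

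**Lemma 1.** *i) If $V'\succeq\rho V$ with $\rho\in[0,1]$, then $\pi(G;P,V')\ge\rho\,\pi(G;P,V)$ for all $P$ and $G$.*

*ii) If subprobability measures $\mu_i$ satisfy $\sum_i\int A\,d\mu_i\preceq NI_D$, then some $\nu\in\mathcal M$ has $\nu_i\ge\mu_i$ for all $i$.*

*Proof.* For i), multiply $v$ by an independent Bernoulli$(\rho)$ variable.

For ii), let $w,m,S$ be the mass, first moment and second moment of $N^{-1}\sum_i\mu_i$. By hypothesis,
$$\begin{pmatrix}1-w&-m^\top\\-m&I-S\end{pmatrix}\succeq0 .$$
If $w=1$, this forces $m=0$, and $\nu=\mu$ works. Otherwise, put the missing mass of every $\mu_i$ at $-m/(1-w)$. The average then has mean zero and second moment $S+mm^\top/(1-w)$. This is at most $I$ by the Schur complement criterion. ∎

**Lemma 2.** *Let $(A_i,B_i)$, $i\le N$, be i.i.d., where $A_i\succeq0$ is a $D\times D$ matrix, $B_i\in\{0,1\}$, and $\mathbb E[B_iA_i]\preceq I$. Put $p=\mathbb EB_i$ and*
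$$T=\max\Big\{\sum_iw_i:\ 0\le w_i\le B_i,\ \sum_iw_iA_i\preceq NI\Big\}.$$
*Then $\sqrt{Np}\le\sqrt{\mathbb ET}+2\sqrt D$.*

*Proof.* Fix $\eta>0$. Put $r=1+1/\eta$, $a_j(M)=\operatorname{tr}(MA_j)$, and $h_j(M)=B_j(1-a_j(M))_+$. Let $M$ minimize
$$N\operatorname{tr}M+\sum_jh_j(M)-\eta\log\det M$$
over positive definite matrices. The objective is strictly convex and diverges at the boundary and at infinity, so $M$ exists and is unique.

*Step 1: a feasible point.* The optimality condition is
$$NI-\eta M^{-1}=\sum_jw_jA_j,\tag{3}$$
where $w_j\in[0,B_j]$, with $w_j=B_j$ if $a_j(M)<1$ and $w_j=0$ if $a_j(M)>1$. Thus $w$ is feasible for $T$, and $h_j(M)=w_j(1-a_j(M))$. Multiplying (3) by $M$ and taking traces gives
$$N\operatorname{tr}M+\sum_jh_j(M)=\sum_jw_j+\eta D\le T+\eta D.\tag{4}$$
In particular, $\operatorname{tr}M$ is bounded.

*Step 2: stability.* Fix $i$. Let $M'$ minimize the same objective with $h_i$ deleted, and let $w'_j$, $j\ne i$, be its weights. The description of the weights implies
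$$(w_j-w'_j)(a_j(M)-a_j(M'))\le0\qquad(j\ne i).$$
Let $\lambda_1\le\dots\le\lambda_D$ be the eigenvalues of $M^{-1/2}M'M^{-1/2}$. Subtract the two optimality conditions and take the trace inner product with $M-M'$. This gives
$$\eta\sum_k(\lambda_k+\lambda_k^{-1}-2)\le w_i\operatorname{tr}((M-M')A_i)\le(1-\lambda_1)_+ .\tag{5}$$
The last step uses $M-M'\preceq(1-\lambda_1)M$ and $w_ia_i(M)\le1$.

Every summand in (5) is nonnegative. If $\lambda_1<1$, the first summand gives $\eta(1-\lambda_1)/\lambda_1\le1$. So $\lambda_1\ge1/r$ in all cases, and the right side of (5) is at most $1/(\eta+1)$. Therefore, for every $k$,
$$\lambda_k+\lambda_k^{-1}-2\le\frac1{\eta(\eta+1)}=r+r^{-1}-2 .$$
It follows that $r^{-1}M\preceq M'\preceq rM$.

*Step 3: expectations.* The matrix $M'$ is independent of $(A_i,B_i)$. Hence
$$\mathbb Eh_i(M)\ge p-r\,\mathbb E[B_ia_i(M')]\ge p-r\,\mathbb E\operatorname{tr}M'\ge p-r^2\,\mathbb E\operatorname{tr}M .$$
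Summing over $i$ and using (4) gives $Np\le r^2(\mathbb ET+\eta D)$. Put $x=\sqrt{\mathbb ET/D}$ and choose $\eta=1+x$. Then
$$Np\le D\,\frac{(2+x)^2}{(1+x)^2}\,(x^2+x+1)\le D(2+x)^2 .\qquad∎$$

**Lemma 3.** *Let $\widehat\rho$ be the largest $\rho\in[0,1]$ with $\widehat V\succeq\rho V$. Under Assumptions 1 and 2, for $x>0$,*
$$\mathbb P(1-\widehat\rho>x)\le d\,e^{-Nx^2/(2\kappa)},\qquad\mathbb P\big(\widehat V\not\preceq(1+x)V\big)\le\frac{\kappa d}{Nx^2}.$$

*Proof.* Work on the range of $V$, which almost surely contains the range of $\Sigma_i$. The matrices $Y_i=V^{-1/2}\Sigma_iV^{-1/2}\succeq0$ satisfy $\mathbb EY_i=I$ and $\mathbb EY_i^2\preceq\kappa I$. For $\theta>0$,
$$\mathbb Ee^{-\theta Y_i}\preceq(1-\theta+\kappa\theta^2/2)I\preceq e^{-\theta+\kappa\theta^2/2}I .$$
Tropp (2012, Theorem 3.6) states that independent symmetric matrices $X_i$ satisfy
$$\mathbb P\Big(\lambda_{\max}\Big(\sum_iX_i\Big)\ge a\Big)\le e^{-\theta a}\operatorname{tr}\exp\Big(\sum_i\log\mathbb Ee^{\theta X_i}\Big).$$
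Taking $X_i=-Y_i$, $a=-N(1-x)$ and $\theta=x/\kappa$ proves the first bound. The second follows from Markov's inequality and $\mathbb E\|N^{-1}\sum_iY_i-I\|_F^2\le\kappa d/N$. ∎

If $\Sigma_i$ is deterministic, then $\widehat V=V$, and every term arising from Lemma 3 below vanishes. This justifies the convention $\kappa=0$.

### B.2 Proof of Theorem 1

Fix a law $G$, and let $W$ be the quantity in (2). We prove the upper bound for every fixed $G$, and the lower bound for $G=\delta_q$.

*Upper bound on the mean.* Choose a measurable near-maximizer $\nu$ in (2). Draw an index $J$ uniformly, and then draw $z\sim\nu_J$. Unconditionally, $o_J\sim P$, $\mathbb Ez=0$ and $\mathbb Ezz^\top\preceq I$. Thus $(o_J,V^{1/2}z)$ is feasible in (1), and $\mathbb EW\le N\pi(G)$.

*Lower bound on the mean.* Let $G=\delta_q$. Take any feasible pair $(o,V^{1/2}z)$, with miscoverage $p$, and draw $N$ independent copies. Set $A_i=A(z_i)$ and $B_i=\mathbf 1\{s(o_i+V^{1/2}z_i)>q\}$. Let $w$ attain $T$ in Lemma 2. Applying Lemma 1 ii) to $\mu_i=w_i\delta_{z_i}$ shows that $W\ge T$. The law of $W$ does not depend on the chosen pair. Taking the supremum over pairs gives
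$$\sqrt{N\pi(q)}\le\sqrt{\mathbb EW}+2\sqrt D .$$

*Concentration.* Let $W_i$ be (2) with its $i$th summand deleted. It does not depend on $o_i$, and $0\le W-W_i\le1$. For an $\varepsilon$-optimal $\nu$, the difference $W-W_i$ is at most the $i$th summand plus $\varepsilon$. Letting $\varepsilon\to0$ gives $\sum_i(W-W_i)\le W$.

These are the self-bounding conditions. By Boucheron et al. (2013, Theorem 6.12), they imply $\log\mathbb Ee^{\lambda W}\le(e^\lambda-1)\mu$ for all real $\lambda$, where $\mu=\mathbb EW$. For $k,\mu>0$, choose $e^\lambda=\sqrt{k/\mu}$. Using $\log a\le a-1$,
$$(e^\lambda-1)\mu-\lambda k\le-(\sqrt k-\sqrt\mu)^2 .$$
Chernoff's bound shows that each of the events $\sqrt W>\sqrt\mu+y$ and $\sqrt W<\sqrt\mu-y$ has probability at most $e^{-y^2}$. The case $\mu=0$ is trivial. Combining this with the bounds on $\mu$ proves the theorem. ∎

### B.3 Proof of Theorem 2

If $\alpha_N=0$, then $\widehat q=\infty$ and all three claims hold trivially. Assume $\alpha_N>0$. Put
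$$\Delta_0=2\sqrt D+\sqrt{2\kappa\log d},\qquad b=1+\sqrt{2\kappa},\qquad y_\delta=\sqrt{\log(2/\delta)},$$
so that $\Delta=\Delta_0+by_\delta$.

**Parts i) and ii).** Fix $y>0$, and define $u$ by $\sqrt{Nu}=\sqrt{N\alpha_N}+\Delta_0+by$. Let $0\le q<q^*(u)$, so that $\pi(q)>u$. By Theorem 1 and Lemma 3, with probability at least $1-2e^{-y^2}$,
$$\sqrt{N\pi(q;\widehat P,V)}>\sqrt{Nu}-2\sqrt D-y,\qquad\sqrt N(1-\widehat\rho)\le\sqrt{2\kappa\log d}+\sqrt{2\kappa}\,y .$$
On this event, Lemma 1 i), together with $\sqrt{\widehat\rho}\ge\widehat\rho$ and $\pi\le1$, gives
$$\sqrt{N\pi(q;\widehat P,\widehat V)}\ge\sqrt{N\pi(q;\widehat P,V)}-\sqrt N(1-\widehat\rho)>\sqrt{N\alpha_N}.$$
Hence $\widehat q>q$. Letting $q\uparrow q^*(u)$, we obtain
$$\mathbb P(\pi(\widehat q)>u)=\mathbb P(\widehat q<q^*(u))\le2e^{-y^2}.\tag{6}$$
The test pair $(o_{N+1},v_{N+1})$ is feasible in (1) and independent of $\widehat q$. So the conditional miscoverage is at most $\pi(\widehat q)$. Taking $y=y_\delta$ gives $u=\alpha$ and proves ii).

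Next let $Y=(\sqrt{N\pi(\widehat q)}-\sqrt{N\alpha_N}-\Delta_0)_+/b$. By (6) and $\delta\le1/e$,
$$\mathbb EY^2\le\int_0^\infty\min\{1,2e^{-a}\}\,da=1+\log2\le y_\delta^2 .$$
Minkowski's inequality gives
$$\sqrt{N\,\mathbb E\pi(\widehat q)}\le\sqrt{N\alpha_N}+\Delta_0+by_\delta=\sqrt{N\alpha},$$
which proves i).

**Part iii).** Let $\beta=\alpha-2\Delta'\sqrt{\alpha/N}$. We may assume $\beta>0$, and then $\sqrt{N\beta}\le\sqrt{N\alpha}-\Delta'$. Put $q=q^*(\beta)$ and $x=\sqrt{2\kappa d/(N\delta)}$. By Theorem 1 and Lemma 3, with probability at least $1-\delta$,
$$\sqrt{N\pi(q;\widehat P,V)}\le\sqrt{N\beta}+y_\delta,\qquad\widehat V\preceq(1+x)V .$$
On this event, Lemma 1 i) and $\sqrt{1+x}\le1+x/2$ give
$$\sqrt{N\pi(q;\widehat P,\widehat V)}\le\sqrt{N\beta}+y_\delta+\tfrac12x\sqrt N\le\sqrt{N\alpha}-\Delta=\sqrt{N\alpha_N}.$$
Therefore $\widehat q\le q$. ∎

## C Proofs of the Optimality Results

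### C.1 Proof of Theorem 3

Take any pair $(o,v)$ feasible in (1). Attach $v$ to the observed record through its conditional law given $o$. Put $C=\operatorname{Cov}(o+v,v)$ and $V_0=\operatorname{Cov}(v)$. With an independent $J\sim\mathrm{Bernoulli}(\gamma)$, define a new model by
$$h=J\gamma^{-1}CV_0^+v,\qquad x=x^{\rm obs},\qquad\epsilon^x=0,\qquad y=y^{\rm obs}-v+h,\qquad\epsilon^y=v .$$
Its observed label is $y^{\rm obs}+h$, and the rest of the record is unchanged. Assumptions 1 and 2 hold. Since $\epsilon^x=0$, so do (H1) and (H2). Finally, $V_0^+V_0v=v$ almost surely, so
$$\operatorname{Cov}(f_M(x)-y,v)=\operatorname{Cov}(o+v-h,v)=C-CV_0^+V_0=0 .$$
This is (H3), and the model is admissible.

When all $N+1$ coins vanish, the records have the original law and the true test error is $o+v$. Marginal validity therefore gives
$$\alpha\ge(1-\gamma)^{N+1}\,\mathbb P(s(o+v)>R),\qquad R\sim G\text{ independent of }(o,v).$$
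Let $\gamma\to0$ and take the supremum over pairs. This proves i).

For ii), fix $q<q^*(\alpha)$ and choose the pair so that $p=\mathbb P(s(o+v)>q)>\alpha$. For small $\gamma$, every radius at most $q$ has miscoverage at least $(1-\gamma)p>\alpha$ in the new model. Hence $\delta\ge(1-\gamma)^NG([0,q])$. Let $\gamma\to0$ and then $q\uparrow q^*(\alpha)$. ∎

### C.2 Proof of Theorem 4

We construct two finite families of laws, and a number $g\ge c\min\{\alpha,\sqrt{\alpha d/N}\}$, with three properties.

- **(a)** The uniform mixtures of their $N$-fold products are within total variation distance $1/5$.
- **(b)** Every law in family 1 has $q^*(\alpha)\ge1$.
- **(c)** Every law in family 0 has $q^*(\alpha-g)<1$.

On the event in the theorem, the test $\mathbf 1\{\widetilde q\ge1\}$ identifies the family. By (a), its average success probability is at most $3/5$. So the construction proves the theorem.

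**Case $d<32$.** Use the Euclidean norm, $g=\frac1{25}\min\{\alpha,\sqrt{\alpha/N}\}$, and $\sigma^2=g/(4d)$. Law 1 puts mass $\alpha+g$ at $u_1$, and law 0 puts mass $\alpha-2g$ there. Both put the remaining mass at $0$.

Taking $v=0$ proves (b). Under law 0, Markov's inequality gives $\pi(1/2)\le\alpha-2g+4d\sigma^2=\alpha-g$, which proves (c). The Kullback–Leibler divergence of law 0 from law 1 is at most their $\chi^2$ divergence, hence at most $36g^2/\alpha$. Pinsker's inequality bounds the distance in (a) by $\sqrt{18/625}<1/5$.

**Case $d\ge32$.** Put $k=\lfloor d/2\rfloor\ge16$ and $m=\lfloor k/8\rfloor\ge d/48$. By Hoeffding's inequality, a Hamming ball of radius $k/4$ contains at most a fraction $e^{-k/8}$ of $\{0,1\}^k$. Greedy selection therefore gives $2^m$ words at pairwise distance greater than $k/4$.

Let each word choose one element from each pair $\{2j-1,2j\}$, $j\le k$. This gives a family $\Omega$ of $2^m$ subsets of $\{1,\dots,d\}$ with
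$$|\omega|=k,\qquad|\omega\cap\omega'|\le3k/4\quad(\omega\ne\omega').$$
Label its members bijectively by $m$-bit strings. Let $\Pi_\omega$ be the coordinate projection onto $\omega$.

Set $\varepsilon=\frac1{10}\min\{1,\sqrt{m/(N\alpha)}\}$, and define
$$\sigma^2=\frac{\beta}{16d},\qquad b=\beta\Big(1-\frac{\varepsilon k}d\Big),\qquad\tau=\varepsilon k\sigma^2,$$
where $\beta$ is chosen so that $b+\frac{15}{16}\tau=\alpha$. Then $\alpha\le\beta\le1.1\alpha$, $\ b+\tau\le\beta<1$, and $\tau\ge\varepsilon\alpha/48$. Thus $g=\tau/32$ has the required order.

The law $P_\omega$ splits mass
$$p_j=\frac\beta d\big(1-\varepsilon\mathbf 1\{j\in\omega\}\big)$$
equally between $\pm\frac74u_j$, for each $j$. It puts the remaining mass $1-b$ at $0$.

*Property (a).* Any two of these laws satisfy $\mathrm{KL}\le\chi^2\le\beta\varepsilon^2/0.9\le2\alpha\varepsilon^2$. For uniform $\omega$, the mutual information between $\omega$ and the sample is therefore at most $2N\alpha\varepsilon^2\le m/50$. The $m$ label bits are independent, so their mutual informations with the sample sum to at most this value. Some bit thus has mutual information at most $1/50$.

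Split $\Omega$ into $\Omega_0$ and $\Omega_1$ according to that bit. Apply Pinsker's inequality between each of the two mixtures and their average. This bounds the bit's mutual information below by $\mathrm{TV}^2/2$, so $\mathrm{TV}\le1/5$.

Now define the norm
$$s(e)=\max\Big\{\tfrac12\|e\|_\infty,\ \max_{\omega'\in\Omega_1}k^{-1/2}\sum_{j\in\omega'}|e_j|\Big\}.$$

*Property (b).* Let $\omega\in\Omega_1$. At $o=\pm\frac74u_j$, take $v=\pm\frac14u_j$ with the same sign. On mass $\tau$ at the origin, take $v=k^{-1/2}\sum_{j\in\omega}\zeta_ju_j$, with independent fair signs $\zeta_j$. Elsewhere take $v=0$. Then $\mathbb Ev=0$, and
$$\mathbb Evv^\top=\sigma^2(I-\varepsilon\Pi_\omega)+(\tau/k)\Pi_\omega=\sigma^2I .$$
Also, $s(o+v)\ge1$ with probability $b+\tau>\alpha$. Hence $q^*(\alpha)\ge1$.

*Property (c).* Let $\omega\in\Omega_0$ and $M=\frac74(I+\Pi_\omega)^{-1}$. This matrix is diagonal, with entries $7/8$ on $\omega$ and $7/4$ elsewhere. Define $\ell(0)=1$ and $\ell(\pm\frac74u_j)=M_{jj}/16$. We claim that, on the support of $P_\omega$,
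$$s(o+v)\ge1\ \Longrightarrow\ v^\top Mv\ge\ell(o).\tag{7}$$

First let $o=0$. If $\|v\|_\infty\ge2$, the claim is immediate. Otherwise, some $\omega'\in\Omega_1$ has $\sum_{j\in\omega'}|v_j|\ge\sqrt k$. By Cauchy–Schwarz,
$$k\le(v^\top Mv)\sum_{j\in\omega'}M_{jj}^{-1}=(v^\top Mv)\cdot\tfrac47\big(k+|\omega\cap\omega'|\big)\le k\,v^\top Mv .$$

Next let $o=\pm\frac74u_j$. If $|v_j|\ge1/4$, the claim is immediate. Otherwise, either another coordinate of $v$ has magnitude at least $2$, or some $\omega'\in\Omega_1$ has
$$k^{-1/2}\sum_{l\in\omega'}|v_l|\ge1-\frac7{4\sqrt k}\ge\frac12 .$$
In both cases $\|v\|_2\ge1/2$, so $v^\top Mv\ge7/32\ge\ell(o)$. This proves (7).

For $\theta\in(0,1)$, put $q_\theta=\theta+\frac78(1-\theta)<1$. On the support, $s(o)\le7/8$. By convexity, $s(o+v)>q_\theta$ therefore implies $s(o+v/\theta)>1$. Since $\ell\le1$, (7) gives
$$\mathbf 1\{s(o+v)>q_\theta\}\le\theta^{-2}v^\top Mv+1-\ell(o).$$
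Taking expectations for any feasible pair yields
$$\pi(q_\theta)\le\theta^{-2}\sigma^2\operatorname{tr}M+b-\sum_j\frac{p_jM_{jj}}{16}=b+\frac78\tau+(\theta^{-2}-1)\sigma^2\operatorname{tr}M .$$
For $\theta$ close to $1$, this is at most $b+\frac{29}{32}\tau=\alpha-g$. Hence $q^*(\alpha-g)\le q_\theta<1$. ∎

### C.3 Proof of Theorem 5

Assume $\alpha>\Gamma/\sqrt N$, since otherwise the claims are trivial. The laws on $[0,\infty]$ form a compact metrizable space. The constraint defining $\widehat G$ is closed jointly in the data and $G$, and the objective is lower semicontinuous. Under these conditions, a Borel minimizer exists (Bertsekas & Shreve, 1978, Proposition 7.33).

*Coverage.* Write the actual calibration noise as $v_i=V^{1/2}z_i$, with $z_i=(V^{1/2})^+v_i$, and put $r_i=s(o_i+v_i)$. Apply Lemma 2 with $A_i=A(z_i)$ and $B_i=1$. It gives $\mathbb E(1-T/N)\le4\sqrt{D/N}$. By both parts of Lemma 1, simultaneously for all $G$,
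$$\pi(G;\widehat P,\widehat V)\ge\frac1N\sum_iG([0,r_i))-\Big(1-\frac TN\Big)-(1-\widehat\rho).$$
Let $F$ and $\widehat F$ be the population and empirical distribution functions of the $r_i$. The average above equals $\int(1-\widehat F)\,dG$. Hence the miscoverage, given the calibration trajectories, satisfies
$$\int(1-F)\,d\widehat G\le\alpha-\frac\Gamma{\sqrt N}+\Big(1-\frac TN\Big)+(1-\widehat\rho)+\|\widehat F-F\|_\infty .$$
The inequality $\mathbb P(\|\widehat F-F\|_\infty>x)\le2e^{-2Nx^2}$ (Massart, 1990) gives $\mathbb E\|\widehat F-F\|_\infty\le2/\sqrt N$. Integrating Lemma 3 gives $\mathbb E(1-\widehat\rho)^2\le2\kappa\log(ed)/N$. The three error terms therefore have total expectation at most $\Gamma/\sqrt N$, which proves coverage.

*Size.* Let $\beta=\alpha-\Gamma'/\sqrt N$, which we may assume is positive. Let $G$ attain $S^*(\beta)$. The upper bound in Appendix B.2 applies to this fixed $G$. Since $\pi\le1$, with probability at least $1-\delta/2$,
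$$\pi(G;\widehat P,V)\le\beta+2\sqrt{\log(2/\delta)/N}.$$
By Lemmas 1 and 3, with probability at least $1-\delta/2$, replacing $V$ by $\widehat V$ adds at most $\sqrt{2\kappa d/(N\delta)}$. On both events, $G$ is feasible in the problem defining $\widehat G$. Hence $\int\phi\,d\widehat G\le S^*(\beta)$. ∎

## D Algorithm for Distribution-Free Noise-Informed Conformal Prediction

**Computation.** Let $s(e)=\max_{j\le L}a_j^\top e$ be a polyhedral norm. This includes scalar intervals and weighted $\ell_\infty$ tubes. For a given $q$, maximize $N^{-1}\sum_{i,j}w_{ij}$ over matrices
$$Z_{ij}=\begin{pmatrix}w_{ij}&m_{ij}^\top\\m_{ij}&S_{ij}\end{pmatrix}\succeq0$$
subject to
$$\sum_jw_{ij}\le1,\qquad a_j^\top\big(w_{ij}o_i+\widehat V^{1/2}m_{ij}\big)\ge q\,w_{ij},\qquad\sum_{i,j}Z_{ij}\preceq NI_D .$$
The value $\overline\pi(q)$ of this semidefinite program satisfies
$$\pi(q;\widehat P,\widehat V)\le\overline\pi(q)\le\pi(q';\widehat P,\widehat V)\qquad(q'<q).$$
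For the first inequality, partition each miscoverage event by a violated facet and take moments. For the second, place mass $w_{ij}$ at $m_{ij}/w_{ij}$ whenever $w_{ij}>0$, and apply Lemma 1 ii). Thus, when $\alpha_N>0$, we have $\widehat q=\inf\{q\ge0:\overline\pi(q)\le\alpha_N\}$. Bisection computes this value, and returning the upper endpoint preserves coverage.

**Several time steps.** Suppose the target stacks $H$ states whose centered noises have known covariance bounds $V_1,\dots,V_H$, with arbitrary dependence across time. Define (1) with these $H$ constraints, and replace $A(z)$ by the block-diagonal matrix with blocks $A(z_1),\dots,A(z_H)$. Lemma 1 ii) applies block by block. Lemma 2 already allows positive semidefinite matrices of any size. Theorems 1 and 2 therefore hold with $\kappa=0$ and with $d+1$ replaced by $H(d+1)$. This gives simultaneous coverage of all $H$ true states.
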